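# SYSTEMS OF REGULARIZED NONCONVEX VARIATIONAL INEQUALITIES ON GRIDS AND THE FAILURE OF THE NONLINEAR KOMLÓS BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this work, we ask whether a system of $N$ general regularized nonconvex variational inequalities with integer constraints is solvable under conditions that do not involve $N$. When its two operators are affine and strongly monotone, this follows from the recently proved Komlós bound. We show that it fails for nonlinear operators. For fixed strong monotonicity and Lipschitz constants, the system is solvable whenever its parameter satisfies $\eta\le c/\log N$. For every large $N$, however, there are $\frac12$-strongly monotone, $\frac65$-Lipschitz operators for which it has no solution when $\eta\ge C/\sqrt{\log\log N}$. The main step is the construction, for infinitely many $n$, of an odd map $G:\{-1,1\}^n\to\mathbb R^{2n}$ that is $1$-Lipschitz for the Euclidean norms and satisfies $\|G(x)\|_\infty\ge c\sqrt{\log\log n}$ for all $x$. Thus the Komlós bound does not extend to Lipschitz maps.

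2020 Mathematics Subject Classification: 49J40, 47H05, 11K38, 05D40.

Key words and phrases: regularized nonconvex variational inequalities, uniformly prox-regular sets, strongly monotone mapping, Komlós problem, non-additive discrepancy.

## 1. Introduction

The existence theory for variational inequalities begun by Stampacchia [21] is independent of the dimension. On a convex set, it uses only the strong monotonicity and Lipschitz constants of the operator. Much work has sought conditions of the same kind on uniformly prox-regular sets [18], where the inequality is regularized by a quadratic term; see Ansari and Balooee [1]. Salahuddin [19] considered systems of $N$ such inequalities, with the constraint imposed on a strongly monotone image $h(x)$ of the unknown, as in the general variational inequalities of Noor [17]. The conditions proposed there involve the constants of the operators, but not $N$.

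A basic test for such conditions is the lattice $\mathbb Z^N$, which is uniformly $\frac12$-prox-regular in every dimension. On it the regularized system asks for a point $z\in\mathbb Z^N$ with $\|F(z)\|_\infty\le1/\eta$, where $F=Q\circ h^{-1}$ is formed from the two operators and $\eta$ is the parameter. Solvability is therefore a rounding problem.

If $F$ is $L$-Lipschitz, rounding a zero of $F$ gives the bound $L\sqrt N/2$. If $F$ is affine, Banaszczyk's theorem [3] gives $O(L\sqrt{\log N})$, and the solution of the Komlós conjecture by Guo, Fang and Lu [10] gives $O(L)$; see also Karingula and Lovett [13]. Nonlinear rounding problems have been studied by Azrieli and Shmaya [2] for games, and by Hollender, Manurangsi, Meka and Suksompong [11] and Dupré la Tour and Fujii [6] for set functions. They assume only that each component is Lipschitz in the Hamming metric, and they obtain bounds of order $\sqrt{N\log N}$. Under the Euclidean Lipschitz condition used for variational inequalities, we know of no earlier polylogarithmic upper bound for nonlinear maps, and of no lower bound that grows with $N$.

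Motivated by these works, we prove both.

1. Every $L$-Lipschitz homeomorphism $F$ of $\mathbb R^N$ satisfies $\|F(z)\|_\infty\le 2L\log_2(4N)$ at some $z\in\mathbb Z^N$ (Theorem 4.2).
2. For infinitely many $n$ there is an odd $1$-Lipschitz map $G:\{-1,1\}^n\to\mathbb R^{2n}$ with $\|G\|_\infty\ge c\sqrt{\log\log n}$ everywhere (Theorem 4.9).
3. For $0<\varepsilon<1$ and $N\ge N_0(\varepsilon)$, some $\varepsilon$-Lipschitz perturbation $F$ of an orthogonal map satisfies $\|F\|_\infty\ge c\varepsilon\sqrt{\log\log N}$ on all of $\mathbb Z^N$ (Theorem 4.10).

It follows that, for general systems with two strongly monotone Lipschitz operators, the admissible parameter must tend to zero as $N$ grows, although at most at the rate $1/\log N$ (Theorems 4.3 and 4.11). We do not determine the exact rate. We also leave open whether a bound independent of $N$ holds when $h$ is the identity and $Q$ is strongly monotone.

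The upper bound combines iterated partial rounding, which goes back to Beck and Fiala [4], with a general position argument in the spirit of Federer and Fleming [7]. The counterexample is a tournament with random scores. It uses the isolation lemma [5, 16], restoration of errors by an expander as in [20], and a first moment argument related to the overlap gap method [9].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, to which all Lipschitz constants refer. For a vector $v$, let $\|v\|_{(k)}$ be the largest Euclidean norm of a restriction of $v$ to at most $k$ coordinates. We put $t^+=\max(t,0)$ and $[t]=\min(t^+,1)$. Logarithms without a base are natural.

**DEFINITION 2.1.** An *$(r,\rho)$-grid* is a nonempty subset of $\mathbb R$ that can be listed as a finite or doubly infinite increasing sequence whose consecutive differences lie in $[2r,\rho]$, where $r>0$.

Distinct points in a product of such grids are at distance at least $2r$. Hence the product is uniformly $r$-prox-regular, whatever the number of factors.

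**DEFINITION 2.2.** A mapping $h:\mathbb R^N\to\mathbb R^N$ is said to be

(i) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle h(x)-h(y),x-y\rangle\ge\beta|x-y|^2$ for all $x,y$;

(ii) *admissible* if it is continuous, $|h(x)|\to\infty$ as $|x|\to\infty$, and its Brouwer degree at $0$ on large balls is nonzero.

Homeomorphisms of $\mathbb R^N$ are admissible. A continuous $\beta$-strongly monotone map is a homeomorphism with a $1/\beta$-Lipschitz inverse.

**PROPOSITION 2.3.** *The following statements hold.*

(a) (Kirszbraun [14]) *An $L$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has an $L$-Lipschitz extension to the whole space.*

(b) *If the columns of a matrix $A$ have norm at most $L$, then for every real vector $p$ there is an integer vector $z$ with $\|A(z-p)\|_\infty\le3\sqrt{2\pi}\,L$.*

(c) *For every sufficiently large even $d$ and every $M\ge M_0(d)$, there is a $d$-regular graph on $M$ vertices in which every set containing at least half of the edges touches more than $2M/3$ vertices.*

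Part (b) is [10, Theorem 1.1] combined with the bound of linear discrepancy by hereditary discrepancy [15]. For (c), Friedman's theorem [8] gives graphs whose nontrivial eigenvalues have modulus at most $2\sqrt d$. By the expander mixing lemma [12], any $2M/3$ or fewer vertices then span at most a fraction $4/9+2/\sqrt d<1/2$ of the edges.

The *gap* of a finite list of numbers is the difference between its largest and second largest entries. Put $\omega(t)=2\operatorname{dist}(t,\mathbb Z)$. The next lemma is a form of the isolation lemma [5, 16].

**LEMMA 2.4.** *Let $Z_1,\dots,Z_\ell$ be independent Gaussian variables with arbitrary means and with variances at least $1$. For any real numbers $o_\alpha$, the gap of*
$$o_\alpha+\sum_{l=1}^\ell\alpha_l\,\omega(Z_l),\qquad\alpha\in\{0,1\}^\ell,$$
*is less than $t$ with probability at most $4\ell t$.*

*Proof.* The density $f$ of $Z_l$ satisfies $\sum_{j\in\mathbb Z}f(u+j)\le1+2\max f<2$. Since $\omega$ preserves Lebesgue measure on $[0,1]$, the density of $\omega(Z_l)$ is at most $2$.

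Suppose that the gap is less than $t$. The two best labels differ in some position $l$, so the maxima over $\alpha_l=1$ and over $\alpha_l=0$ differ by less than $t$. Given the other variables, this difference is $\omega(Z_l)$ plus a constant. For each $l$ the probability is therefore at most $4t$. □

Let $\mathcal D=\{-2,0,2\}^n\setminus\{0\}$. If $v\in\mathcal D$ has $D=|v|^2/4$ nonzero coordinates, put
$$P(v)=D\log(en/D).$$
This is an increasing function of $D\in[1,n]$. Since $\sum_{j\le D}\binom nj2^j\le(2en/D)^D$, we have
$$\#\{v\in\mathcal D:P(v)\le k\}\le e^{2k}.\tag{2.1}$$

**LEMMA 2.5.** *Let $A$ be an $m\times n$ matrix with independent centered Gaussian entries of variance at most $1$. With probability at least $1-1/n$,*
$$\|Av\|_{(k)}\le7|v|(km)^{1/4}\tag{2.2}$$
*for all $v\in\mathcal D$ and all integers $k$ with $P(v)\le k\le m$.*

*Proof.* Put $\lambda=\log(em/k)\ge1$. Fix $v$ and a set $I$ of $k$ rows. We have $\mathbb E\exp\big(|(Av)_I|^2/(4|v|^2)\big)\le2^{k/2}$, so $|(Av)_I|^2>24k\lambda|v|^2$ has probability at most $e^{k-6k\lambda}$. There are at most $e^{2k+k\lambda}$ pairs $(v,I)$. Thus the probability of a failure for a given $k$ is at most $e^{-2k}$. Sum over $k\ge\log(en)$ and use $\lambda\le2\sqrt{m/k}$. □

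## 3. System of General Regularized Nonconvex Variational Inequalities

In this section, we state the system and relate it to rounding.

Let $K_1,\dots,K_N$ be $(r,\rho)$-grids, let $Q,h:\mathbb R^N\to\mathbb R^N$, and let $\eta>0$. We consider the problem of finding $x\in\mathbb R^N$ such that $h_i(x)\in K_i$ and
$$\eta Q_i(x)\big(y-h_i(x)\big)+\frac1{2r}\big(y-h_i(x)\big)^2\ge0,\qquad\forall y\in K_i\quad(i=1,\dots,N).\tag{3.1}$$
Equivalently, $h(x)\in K=\prod_i K_i$ and
$$\langle\eta Q(x),y-h(x)\rangle+\frac1{2r}|y-h(x)|^2\ge0,\qquad\forall y\in K.$$
This is the inequality of [19] in the Hilbert space $\mathbb R^N$, with single-valued data and $g=h$.

**LEMMA 3.1.** (a) *Suppose that $h(x)\in K$ and that some vector $e$ with $\|e\|_\infty\le1/\eta$ satisfies $(Q_i(x)-e_i)(y-h_i(x))\ge0$ for all $i$ and all $y\in K_i$. Then $x$ solves* (3.1).

(b) *If $K_i=\mathbb Z$ for all $i$ and $r=\frac12$, then $x$ solves* (3.1) *if and only if $h(x)\in\mathbb Z^N$ and $\|Q(x)\|_\infty\le1/\eta$.*

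*Proof.* In (a), the first term of (3.1) is at least $-|y-h_i(x)|$, and this distance is either $0$ or at least $2r$. In (b), sufficiency follows from (a) with $e=Q(x)$. Necessity follows by taking $y=h_i(x)\pm1$. □

**REMARK 3.2.** Let $K_i=\mathbb Z$ and $r=\frac12$. Suppose that $h$ is affine and $\beta$-strongly monotone, and that $Q$ is affine, strongly monotone and $\zeta$-Lipschitz. Apply Proposition 2.3(b) at the zero of $Q\circ h^{-1}$. It shows that (3.1) is solvable for all $\eta\le\beta/(3\sqrt{2\pi}\,\zeta)$, whatever $N$ is.

## 4. Main results

We first prove existence.

**LEMMA 4.1.** *Let $\Omega\subset\mathbb R^N$ be compact, let $\Phi,\pi:\Omega\to\mathbb R^N$ be Lipschitz, and let $\delta>0$. There exist a vector $w$ with $\|w\|_\infty\le\delta/2$, a number $\delta'\in(0,\delta/2]$, and a Lipschitz map $\pi':\Omega\to\mathbb R^N$ such that, for every $z\in\Omega$:*

(i) *$\lfloor\pi_j(z)\rfloor\le\pi'_j(z)\le\lceil\pi_j(z)\rceil$ for all $j$;*

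(ii) *the number of nonintegral coordinates of $\pi'(z)$ is at most $\#\{i:|\Phi_i(z)-w_i|>\delta'\}$.*

*Proof.* Consider the $2N$ conditions $\Phi_i(z)=w_i$ and $\pi_j(z)\in t_j+\mathbb Z$. Fix any $N+1$ of them. The values of their parameters for which they have a common solution form a countable union of Lipschitz images of $\Omega$ in $\mathbb R^{N+1}$, and this is a null set.

Hence we can choose $w$ with $\|w\|_\infty\le\delta/2$ and $t\in(0,1)^N$ so that no $z$ satisfies $N+1$ of the conditions. By compactness, there is $\delta'>0$ such that no $z$ satisfies $N+1$ of them up to an error $\delta'$. Decrease $\delta'$ so that $\delta'<\min_j\min(t_j,1-t_j,\delta/2)$.

For each integer $k$, let $\varrho_j$ equal $k$ on $[k,k+t_j-\delta']$, equal $k+1$ on $[k+t_j+\delta',k+1]$, and be affine in between. Put $\pi'_j=\varrho_j\circ\pi_j$. Then (i) holds. A coordinate $\pi'_j(z)$ can be nonintegral only if $\pi_j(z)$ is within $\delta'$ of $t_j+\mathbb Z$, and this gives (ii). □

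**THEOREM 4.2.** *Let $F:\mathbb R^N\to\mathbb R^N$ be admissible and $L$-Lipschitz. Then there exists $z\in\mathbb Z^N$ with*
$$\|F(z)\|_\infty\le2L\log_2(4N).$$

*Proof.* For $k\ge1$, define $(\Sigma_kv)_i=\operatorname{sgn}(v_i)(|v_i|-v^*)^+$, where $v^*$ is the $(k+1)$-th largest of the numbers $|v_i|$, and $v^*=0$ if $k\ge N$. The map $\Sigma_k$ is Lipschitz, $\Sigma_kv$ has at most $k$ nonzero coordinates, and
$$|\Sigma_kv|\le|v|,\qquad\|v-\Sigma_kv\|_\infty\le|v|/\sqrt k.$$

Choose $q$ with $N<2^q\le2N$, and put $k_t=2^{q-t}$. Let $\Omega$ be a large closed ball on whose boundary $|F|>2qL\sqrt N$. For $0\le t\le q$ we construct Lipschitz maps $\Phi_t,\pi_t$ on $\Omega$ and numbers $0<\delta_t\le L2^{-t}$ with the following property.

$(I_t)$ If fewer than $k_t$ coordinates of $\Phi_t(z)$ exceed $\delta_t$ in modulus, then $\pi_t(z)$ has fewer than $2k_t$ nonintegral coordinates, and
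$$\|\Phi_t(z)-F(\pi_t(z))\|_\infty\le2Lt+L(1-2^{-t}).$$

Start with $\Phi_0=F$, $\pi_0(z)=z$ and $\delta_0=L$. Given stage $t$, apply Lemma 4.1 to $\Phi_t,\pi_t,\delta_t$, and set
$$\pi_{t+1}=\pi',\quad\delta_{t+1}=\delta',\quad v=F\circ\pi_{t+1}-F\circ\pi_t,\quad\Phi_{t+1}=\Phi_t-w+\Sigma_{k_{t+1}}v.$$

Suppose that fewer than $k_{t+1}$ coordinates of $\Phi_{t+1}(z)$ exceed $\delta'$ in modulus. Then fewer than $k_t$ coordinates of $\Phi_t(z)-w$ do so. By Lemma 4.1(ii), $\pi_{t+1}(z)$ has fewer than $k_t=2k_{t+1}$ nonintegral coordinates.

Since $\delta'+\|w\|_\infty\le\delta_t$, property $(I_t)$ also applies at $z$. Lemma 4.1(i) then gives $|v(z)|\le L\sqrt{2k_t}=2L\sqrt{k_{t+1}}$. Therefore the error in $(I_t)$ increases by at most
$$\|v-\Sigma_{k_{t+1}}v\|_\infty+\|w\|_\infty\le2L+L2^{-t-1}.$$
This proves $(I_{t+1})$.

Everywhere on $\Omega$ we have $|\Phi_{t+1}-\Phi_t|\le|w|+|v|\le2L\sqrt N$. So $\Phi_q$ has the same degree as $F$, and it has a zero $z_0$. As $k_q=1$, property $(I_q)$ shows that $\pi_q(z_0)$ has at most one nonintegral coordinate and that $\|F(\pi_q(z_0))\|_\infty\le2Lq+L$. Rounding that coordinate gives a point of $\mathbb Z^N$ at which $\|F\|_\infty\le2L(q+1)\le2L\log_2(4N)$. □

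**THEOREM 4.3.** *Let $K_1,\dots,K_N$ be $(r,\rho)$-grids, let $h$ be continuous and $\beta$-strongly monotone, and let $Q$ be $\zeta$-Lipschitz with $\zeta>0$. Assume that either*

(i) *all $K_i$ are finite, or*

(ii) *all $K_i$ are doubly infinite and $Q$ is strongly monotone.*

*Then the system* (3.1) *has a solution whenever*
$$0<\eta\le\frac{\beta}{4\zeta\rho\log_2(4N)}.$$

*Proof.* For each $i$, choose an interval $J_i$, either with integer endpoints or equal to $\mathbb R$, and an increasing bijection $\kappa_i:J_i\cap\mathbb Z\to K_i$. Extend $\kappa_i$ to $J_i$ by linear interpolation. The product map $\kappa$ is $\rho$-Lipschitz. Let $\Pi$ be the projection onto $\prod_i J_i$, put $L=\zeta\rho/\beta$, and define
$$F(z)=Q\big(h^{-1}(\kappa(\Pi z))\big)+L(z-\Pi z).$$
This map is $2L$-Lipschitz. In case (i) it is a bounded perturbation of $Lz$, and in case (ii) it is a homeomorphism. So it is admissible.

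Theorem 4.2 gives $z\in\mathbb Z^N$ with $\|F(z)\|_\infty\le1/\eta$. Put $x=h^{-1}(\kappa(\Pi z))$ and $e=F(z)$. Then $h(x)\in K$ and $Q(x)-e=-L(z-\Pi z)$. The $i$-th coordinate of this vector can be negative only if $h_i(x)=\max K_i$, and positive only if $h_i(x)=\min K_i$. Now Lemma 3.1(a) applies. □

We turn to the counterexample. It is a tournament among linear forms in which a form that survives round $s$ gains height of order $1/s$. Round $s$ contributes order $1/\sqrt s$ to the Lipschitz constant, and the contributions of different rounds are almost orthogonal. After $S$ rounds the height has order $\log S$, while the Lipschitz constant has order $\sqrt{\log S}$. The tournament breaks down at points where there are too many ties. We show that these points have bounded local dimension, so that a few additional coordinates take care of them.

We fix the constants in the following order. For an integer $\ell$, put
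$$b=2^{\ell-1},\quad\tau=\frac1{200\ell},\quad\tau'=\frac{\tau}{12\ell},\quad\Lambda=804\ell^2,\quad\Lambda_1=14\ell\Lambda.$$
Choose $\ell$ so large that Proposition 2.3(c) holds for $d=2^\ell$ and that
$$b^{1/4}\ge80\Lambda_1/\tau'.\tag{4.1}$$
In particular $b^{1/4}\ge4\Lambda$. Next put
$$T=\big\lceil500\big((b+\ell)\log(2/\tau')+1\big)\big\rceil,\qquad\chi=17^T.$$
Finally, choose $\gamma\in(0,1/128]$ so small that $\chi\gamma^2\le1/256$ and
$$\frac{64\gamma^2}{s+1}\log\frac{e\,b^s(s+1)}{64\gamma^2}\le\frac1{2000}\qquad\text{for all }s\ge0.\tag{4.2}$$

All these numbers are absolute constants. The letters $c$ and $C$ denote positive constants that depend only on them. For a sufficiently large integer $S$, set
$$n=b^{2S},\qquad X=\{-1,1\}^n,\qquad M_s=nb^{-s},\qquad R_s=\gamma\sqrt{\frac{M_s}{s+1}}\qquad(0\le s\le S).$$
Then $M_s\ge\sqrt n$, and $R_t\ge b^{(s-t)/2}R_s$ for $t\le s$. By (4.2),
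$$v\in\mathcal D,\quad|v|\le16R_s\quad\Longrightarrow\quad P(v)\le M_s/2000.\tag{4.3}$$

**ALGORITHM 4.4.** Let $\mathcal V_0=\{1,\dots,n\}$. For $1\le s\le S$, take a $2^\ell$-regular graph as in Proposition 2.3(c) on a set $\mathcal V_s$ of $M_s$ *nodes*. It has $bM_s=M_{s-1}$ edges, which we identify with the nodes of $\mathcal V_{s-1}$. The *children* of $p\in\mathcal V_s$ are its $2^\ell$ incident edges, so each child has exactly two parents. Label the children $q$ of $p$ bijectively by vectors $\alpha(p,q)\in\{0,1\}^\ell$.

Let $A_0$ be an $n\times n$ matrix whose last $n/2$ columns vanish. For $1\le s\le S$, let $A_s$ be an $\ell M_s\times n$ matrix with rows $a_{p,l}$, where $p\in\mathcal V_s$ and $1\le l\le\ell$. All the remaining entries are independent standard Gaussian variables.

For $x\in X$, we assign to each node $p$ a vector $z_p(x)\in[-1,1]^n$ with at most one nonzero coordinate.

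*Step 0.* For $i\in\mathcal V_0$, the $i$-th coordinate of $z_i(x)$ is
$$\operatorname{sgn}\big((A_0x)_i\big)\,\big[\,|(A_0x)_i|/R_0\,\big],$$
and its other coordinates vanish.

*Step $s$.* For $p\in\mathcal V_s$, give each child $q$ the score
$$2\ell\,\|z_q(x)\|_1+\sum_{l=1}^\ell\alpha_l(p,q)\,\omega\big(\langle a_{p,l},x\rangle/R_s\big).\tag{4.4}$$
Let $g_p(x)$ be the gap of these scores. Let $q^*$, the *winner*, be a child with the largest score. Put
$$z_p(x)=[\,g_p(x)/\tau\,]\;\varphi\big(z_{q^*}(x)\big),$$
where $\varphi(t)=\operatorname{sgn}(t)\,[\,4|t|-1\,]$ acts on each coordinate. If the winner is not unique, then $z_p(x)=0$.

*Output.* Let $w^s_i(x)$ be the number of largest modulus among the $i$-th coordinates of the vectors $z_p(x)$, $p\in\mathcal V_s$. It is well defined, because all nonzero ones have the sign of $(A_0x)_i$. Put
$$W(x)=\sum_{s=1}^S\frac{w^s(x)}{s+1},\qquad X_s=\big\{x\in X:\ \#\{p\in\mathcal V_s:g_p(x)<\tau\}>M_s/6\big\}.$$

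By induction, the scores are even functions of $x$ and the $z_p$ are odd. Thus $W$ is odd and $X_s=-X_s$. Since $\varphi$ vanishes on $[-\frac14,\frac14]$,
$$W_i(x)\ne0\quad\Longrightarrow\quad\operatorname{sgn}(W_i(x))\,(A_0x)_i>R_0/4.\tag{4.5}$$

To choose the matrices, we discretize the data that enter (4.4). A *model* at level $s\ge1$ consists of numbers $\nu_q$ $(q\in\mathcal V_{s-1})$ and $\theta_{p,l}$ $(p\in\mathcal V_s,\ l\le\ell)$ in $\tau'\mathbb Z\cap[0,1]$. A vector $v$ is *tied* for the model if at least $M_s/12$ nodes $p$ have gap less than $2\tau$ for the scores
$$2\ell\nu_q+\sum_{l=1}^\ell\alpha_l(p,q)\,\omega\big(\theta_{p,l}+\langle a_{p,l},v\rangle/R_s\big).\tag{4.6}$$
A sequence $v_1,\dots,v_T\in\mathcal D$ is *spread* at level $s$ if, for every $j$,
$$|v_j|\le16R_s\qquad\text{and}\qquad\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_{j-1})\big)>R_s.$$

**LEMMA 4.5.** *For large $S$, the matrices can be chosen so that:*

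(a) *each of $A_0,\dots,A_S$ satisfies* (2.2);

(b) *for every $x\in X$, at least $n/2$ indices $i$ satisfy $|(A_0x)_i|\ge R_0$;*

(c) *at no level are there a model and a spread sequence all of whose terms are tied for that model.*

*Proof.* By Lemma 2.5, (a) fails with probability at most $(S+1)/n$.

For fixed $x$ and $i$, we have $\mathbb P(|(A_0x)_i|<R_0)\le2\gamma$. Hence (b) fails with probability at most $4^n(2\gamma)^{n/2}\le2^{-n}$.

For (c), fix a level $s$, a model and a spread sequence. Condition on $A_sv_1,\dots,A_sv_{j-1}$. The variables $\langle a_{p,l},v_j\rangle/R_s$ are then independent Gaussian variables with variances greater than $1$. By Lemma 2.4, the nodes have gap less than $2\tau$ independently, each with probability at most $8\ell\tau=1/25$. By Hoeffding's inequality, the conditional probability that $v_j$ is tied is at most
$$\exp\big(-2(\tfrac1{12}-\tfrac1{25})^2M_s\big)\le e^{-M_s/300}.$$

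There are at most $(2/\tau')^{(b+\ell)M_s}$ models. By (2.1) and (4.3), there are at most $e^{TM_s/1000}$ spread sequences. So (c) fails at level $s$ with probability at most
$$\exp\Big(M_s\Big((b+\ell)\log\frac2{\tau'}+\frac T{1000}-\frac T{300}\Big)\Big)\le e^{-M_s}\le e^{-\sqrt n}.$$
The sum of all these failure probabilities tends to $0$ as $S\to\infty$. □

Fix such matrices from now on. For distinct $x,y\in X$, put $v=x-y$ and
$$\delta^s=(\delta_p)_{p\in\mathcal V_s},\qquad\delta_p=\|z_p(x)-z_p(y)\|_1.$$

**LEMMA 4.6.** *For $0\le s\le S$ and all integers $k$ with $P(v)\le k\le M_s$,*
$$\|\delta^s\|_{(k)}\le\Lambda_1\frac{|v|}{R_s}(kM_s)^{1/4}.\tag{4.7}$$

*Proof.* Let $p\in\mathcal V_s$ with $s\ge1$, and put
$$\Delta=\max_{q\text{ child of }p}\delta_q+\max_l|\langle a_{p,l},v\rangle|/R_s.$$
Each score (4.4) changes by at most $2\ell\Delta$ between $x$ and $y$, so the gap changes by at most $4\ell\Delta$. If the winner is the same at $x$ and $y$, then $\delta_p\le4\ell\Delta/\tau+4\Delta$. If the winners differ, comparing their scores gives $g_p(x)+g_p(y)\le4\ell\Delta$, and so $\delta_p\le4\ell\Delta/\tau$. In both cases $\delta_p\le\Lambda\Delta$.

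Given $k$ nodes, choose for each of them a child that attains the maximum in $\Delta$. Each child is chosen at most twice. Hence
$$\|\delta^s\|_{(k)}\le2\Lambda\|\delta^{s-1}\|_{(k)}+\Lambda\|A_sv\|_{(k)}/R_s.$$
Also $\|\delta^0\|_{(k)}\le\|A_0v\|_{(k)}/R_0$. By (2.2),
$$\|\delta^s\|_{(k)}\le7\ell\Lambda|v|\sum_{t=0}^s(2\Lambda)^{s-t}\frac{(kM_t)^{1/4}}{R_t}\le7\ell\Lambda|v|\frac{(kM_s)^{1/4}}{R_s}\sum_{j\ge0}\big(2\Lambda b^{-1/4}\big)^j.$$
The last sum is at most $2$. □

**LEMMA 4.7.** *For large $S$, the map $W$ is $C\sqrt{\log S}$-Lipschitz on $X$, and*
$$\|W(x)\|_\infty\ge\tfrac18\log S\qquad\text{for all }x\notin X_1\cup\dots\cup X_S.$$

*Proof.* Put $u^s=w^s(x)-w^s(y)$. This vector has at most $2M_s$ nonzero coordinates, and $|u^s|\le2\sqrt{M_s}$. Treating positive and negative parts separately, we get
$$|u^s_i|\le2\max_{p\in\mathcal V_s}|z_{p,i}(x)-z_{p,i}(y)|.$$
Assign each index $i$ to a node that attains this maximum. This shows that $\|u^s\|_{(k)}\le2\|\delta^s\|_{(k)}$ for every $k$, and in particular $|u^s|\le2|\delta^s|$.

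First consider the levels with $M_s\ge P(v)$. Let $s\le t$ be two of them. By (4.7) and the identity $\sqrt{M_s}/R_s=\sqrt{s+1}/\gamma$,
$$|\langle u^s,u^t\rangle|\le\sqrt2\,\|u^s\|_{(M_t)}\,|u^t|\le C|v|^2\sqrt{(s+1)(t+1)}\;b^{-(t-s)/4}.$$
Therefore
$$\Big|\sum_{s:\,M_s\ge P(v)}\frac{u^s}{s+1}\Big|^2\le C|v|^2\sum_{s,t=1}^S\frac{b^{-|t-s|/4}}{\sqrt{(s+1)(t+1)}}\le C|v|^2\log S.$$

If there are other levels, let $t\ge1$ be the first with $M_t<P(v)$, and put $D=|v|^2/4$. Since $\log u\le u/2$ for $u>0$,
$$M_t<D\log(en/M_t)+D\log(M_t/D)\le D\log(eb^t)+M_t/2.$$
Thus $M_t\le C(t+1)|v|^2$, and
$$\sum_{s\ge t}\frac{|u^s|}{s+1}\le\frac{4\sqrt{M_t}}{t+1}\le C|v|.$$
This proves the Lipschitz bound.

Now let $x\notin\bigcup_sX_s$. Call a node $p$ *full* if $\|z_p(x)\|_1=1$. We claim that at least half of the nodes of every level are full. At level $0$ this is Lemma 4.5(b).

Suppose that the claim holds at level $s-1$. By Proposition 2.3(c), more than $2M_s/3$ nodes of $\mathcal V_s$ have a full child. For such a node the winning score is at least $2\ell$. Since the sum in (4.4) is at most $\ell$, the winner satisfies $\|z_{q^*}(x)\|_1\ge\frac12$, and hence $\|\varphi(z_{q^*}(x))\|_1=1$. At most $M_s/6$ nodes have gap less than $\tau$. So at least $M_s/2$ nodes are full, which proves the claim.

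Take a full node of $\mathcal V_S$, and let $i$ be its nonzero coordinate. Follow the winners down from this node. Each of them has $i$-th coordinate of modulus greater than $\frac14$. Hence
$$|W_i(x)|\ge\frac14\sum_{s=1}^S\frac1{s+1}\ge\frac18\log S.\qquad\square$$

**LEMMA 4.8.** *Let $1\le s\le S$, and let $Y\subset X_s$ be a set whose points have pairwise distances greater than $4R_s$. Then for each $x_0\in X$, at most $\chi$ points of $Y$ lie within distance $16R_s$ of $x_0$.*

*Proof.* Define a model at level $s$ by rounding down to multiples of $\tau'$ the numbers $\|z_q(x_0)\|_1$ and the fractional parts of $\langle a_{p,l},x_0\rangle/R_s$. We show that $v=x-x_0$ is tied for this model whenever $x\in X_s$ and $0<|v|\le16R_s$.

By (4.3), we may apply (4.7) to $x$ and $x_0$ at level $s-1$ with $k=M_s$. Together with (4.1), this gives
$$\|\delta^{s-1}\|_{(M_s)}\le16\Lambda_1b^{-1/4}\sqrt{M_s}\le\tau'\sqrt{M_s}/5.$$
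So at most $M_s/25$ children have $\delta_q>\tau'$. They have at most $2M_s/25\le M_s/12$ parents.

At every other node, the scores (4.4) at $x$ differ from the scores (4.6) by at most $4\ell\tau'+2\ell\tau'$. The two gaps therefore differ by at most $12\ell\tau'=\tau$. Since $x\in X_s$, at least $M_s/6-M_s/12$ nodes have model gap less than $2\tau$. Thus $v$ is tied.

Choose such vectors $v$ one after another, each at distance greater than $R_s$ from the span of the previous ones. By Lemma 4.5(c), the process stops before $T$ vectors have been chosen. Hence all these vectors lie within distance $R_s$ of a subspace $E$ of dimension less than $T$.

Project onto $E$ the vectors $y-x_0$ with $y\in Y$ and $|y-x_0|\le16R_s$. The projections lie in a ball of radius $16R_s$ and have pairwise distances greater than $2R_s$. A comparison of volumes bounds their number by $17^T=\chi$. □

We say that a vector $\lambda$ is *compatible* with a vector $u$ if $\lambda_iu_i>0$ whenever $\lambda_i\ne0$.

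**THEOREM 4.9.** *There is an absolute constant $c_0>0$ with the following property. For $n=b^{2S}$ and all large $S$, there exist a map $G:\{-1,1\}^n\to\mathbb R^{2n}$ and an $n\times2n$ matrix $B$ with entries of modulus at most $n^2$ such that:*

(i) *$G(-x)=-G(x)$ and $|G(x)-G(y)|\le|x-y|$ for all $x,y$;*

(ii) *$\|G(x)\|_\infty\ge c_0\sqrt{\log\log n}$ for all $x$;*

(iii) *if $\lambda$ is compatible with $G(x)$, then $\max_jx_j(B\lambda)_j\ge\|\lambda\|_\infty$.*

*Proof.* For each $s\ge1$, let $Y_s$ be a maximal symmetric subset of $X_s$ whose points have pairwise distances greater than $4R_s$. Antipodal points of $X$ are at distance $2\sqrt n>16R_s$. So, by maximality, every point of $X_s$ lies within $4R_s$ of $Y_s$.

By Lemma 4.8, we can color the pairs $\{y,-y\}\subset Y_s$ greedily with $\chi$ colors so that distinct points of the same color are more than $16R_s$ apart. Denote the color classes by $Y_{s,k}$, $1\le k\le\chi$.

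Choose pairwise disjoint sets $I_{s,k}\subset\{n/2+1,\dots,n\}$ of odd cardinality with
$$32R_s^2<\#I_{s,k}\le32R_s^2+2.$$
This is possible for large $S$, because their total size is at most $64\chi\gamma^2n+2\chi S\le n/2$. For $y\in Y_{s,k}$, let $\sigma_{s,k}(y)$ be the majority sign among the coordinates of $y$ in $I_{s,k}$. Put
$$V_{s,k}(x)=\frac1S\sum_{y\in Y_{s,k}}\sigma_{s,k}(y)\,\big(8R_s-|x-y|\big)^+.$$

The terms of this sum are supported in disjoint balls. So $V_{s,k}$ is odd and $1/S$-Lipschitz, and the vector $V=(V_{s,k})\in\mathbb R^{\chi S}$ is $1$-Lipschitz once $S\ge\chi$. For $x\in X_s$ and large $S$,
$$\|V(x)\|_\infty\ge\frac{4R_S}{S}=\frac{4\gamma\,b^{S/2}}{S\sqrt{S+1}}\ge\log S.$$
Let $G=(W,V)/(C\sqrt{\log S})$, completed by zero coordinates. If $C$ is large enough, Lemma 4.7 gives (i). It also gives $\|G\|_\infty\ge c\sqrt{\log S}$ on all of $X$. Since $S=\log n/(2\log b)$, this is (ii).

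For (iii), let $\lambda^W$ and $\lambda_{s,k}$ be the parts of $\lambda$ that correspond to $W$ and $V_{s,k}$. Define
$$B\lambda=\frac{4n}{R_0}A_0^{\mathsf T}\lambda^W+\sum_{s,k}\lambda_{s,k}\mathbf 1_{I_{s,k}}.$$
The summands have disjoint supports. By (2.2), the columns of $A_0$ have norm at most $7\sqrt n$. Hence the entries of $B$ have modulus at most $28n/\gamma\le n^2$.

Let $\lambda$ be compatible with $G(x)$. By (4.5),
$$\sum_{j\le n/2}x_j(B\lambda)_j=\frac{4n}{R_0}\langle\lambda^W,A_0x\rangle\ge n\|\lambda^W\|_\infty.$$
So some $j$ satisfies $x_j(B\lambda)_j\ge\|\lambda^W\|_\infty$.

If $\lambda_{s,k}\ne0$, then $|x-y|<8R_s$ for some $y\in Y_{s,k}$ with $\sigma_{s,k}(y)=\operatorname{sgn}\lambda_{s,k}$. The points $x$ and $y$ differ in fewer than $16R_s^2$ coordinates, while more than $16R_s^2$ coordinates of $y$ in $I_{s,k}$ equal $\sigma_{s,k}(y)$. So some $j\in I_{s,k}$ satisfies $x_j(B\lambda)_j=|\lambda_{s,k}|$. This proves (iii). □

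For linear $G$, property (i) and [10] imply $\min_x\|G(x)\|_\infty<3\sqrt{2\pi}$. In the setting of [11], the vector $f=G/2$ is a family of $2n$ set functions on $n$ items. Adding one item changes $f$ by at most $1$ in Euclidean norm, yet its discrepancy is at least $c_0\sqrt{\log\log n}$.

**THEOREM 4.10.** *There is an absolute constant $c_1>0$ with the following property. For $0<\varepsilon<1$ and every $N\ge N_0(\varepsilon)$, there exist an orthogonal map $U$ of $\mathbb R^N$ and an $\varepsilon$-Lipschitz map $E:\mathbb R^N\to\mathbb R^N$ such that*
$$\|Uz+E(z)\|_\infty\ge c_1\varepsilon\sqrt{\log\log N}\qquad\text{for all }z\in\mathbb Z^N.$$
*Moreover, $U$ is the direct sum of an identity and a skew-symmetric orthogonal map.*

*Proof.* Take $n$, $G$ and $B$ from Theorem 4.9, with $n$ large and $n\ge1/\varepsilon$. Put
$$a=\frac{\varepsilon c_0}{6}\sqrt{\log\log n},\qquad d=n^{24}.$$
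Since $d$ is a power of $2$, there is an orthogonal $d\times d$ matrix $H$ with entries $\pm d^{-1/2}$. Let
$$J=\begin{pmatrix}0&H\\-H^{\mathsf T}&0\end{pmatrix}.$$

For $x\in\mathbb Z^n$, define $\bar x\in X$ by $\bar x_j=1$ if $x_j\ge1$ and $\bar x_j=-1$ otherwise. The map $x\mapsto\bar x$ is $2$-Lipschitz, and $\bar x_jx_j\ge0$. Put
$$\psi(t)=\operatorname{sgn}(t)\min\big(a,(|t|-a)^+\big).$$
For $y\in\mathbb Z^{2d}$, define $\lambda(y)\in\mathbb R^{2n}$ by $\lambda_i(y)=\psi((Jy)_i)$. Regard $\mathbb R^{2n}$ as the first $2n$ coordinates of $\mathbb R^{2d}$, and set
$$U(x,y)=(x,Jy),\qquad E(x,y)=\big(B\lambda(y),\,-\tfrac\varepsilon2G(\bar x)\big).$$

We first estimate the Lipschitz constant of $E$ on the lattice. Integer vectors satisfy $\|y-y'\|_1\le|y-y'|^2$. Hence
$$\|\lambda(y)-\lambda(y')\|_\infty\le\min\big(2a,\;d^{-1/2}|y-y'|^2\big)\le\sqrt{2a}\;d^{-1/4}|y-y'|.$$
Since $|B\lambda|\le n^4\|\lambda\|_\infty$, the map $y\mapsto B\lambda(y)$ has Lipschitz constant at most $n^5d^{-1/4}=1/n\le\varepsilon$. The map $x\mapsto\frac\varepsilon2G(\bar x)$ is also $\varepsilon$-Lipschitz. So $E$ is $\varepsilon$-Lipschitz on $\mathbb Z^{n+2d}$. Extend it to $\mathbb R^{n+2d}$ by Proposition 2.3(a).

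Suppose that $\|(U+E)(x,y)\|_\infty<a$ at a lattice point. The second block gives
$$\big|(Jy)_i-\tfrac\varepsilon2G_i(\bar x)\big|<a\qquad(i\le2n).$$
It follows that $\lambda(y)$ is compatible with $G(\bar x)$. Since $\frac\varepsilon2\|G(\bar x)\|_\infty\ge3a$, it also follows that $\|\lambda(y)\|_\infty=a$. By Theorem 4.9(iii), some $j$ satisfies
$$\bar x_j\big(x_j+(B\lambda(y))_j\big)\ge a.$$
This contradicts the bound on the first block. Hence $\|U+E\|_\infty\ge a$ at every lattice point.

Given a large $N$, take the largest $n=b^{2S}$ with $3n^{24}\le N$. Add $N-n-2d$ coordinates on which $U$ is the identity, and let $E$ ignore them and vanish in them. Since $\log\log n\ge\frac12\log\log N$, the theorem follows. □

**THEOREM 4.11.** *There is an absolute constant $C$ with the following property. For every sufficiently large $N$, there exist mappings $Q,h:\mathbb R^N\to\mathbb R^N$ such that:*

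(i) *$Q$ and $h$ are $\frac12$-strongly monotone and $\frac65$-Lipschitz, and $h$ is linear;*

(ii) *the system* (3.1) *with $K_1=\dots=K_N=\mathbb Z$ and $r=\frac12$ has no solution for any $\eta\ge C/\sqrt{\log\log N}$.*

*Proof.* Take $U=I\oplus J$ and $E$ from Theorem 4.10 with $\varepsilon=\frac15$. Put
$$O=I\oplus\frac{I+J}{\sqrt2},\qquad h=O^{-1},\qquad Q=O+E\circ h.$$
Since $J^2=-I$, the map $O$ is orthogonal and $O^2=U$. Both $O$ and $h=O^{\mathsf T}$ are $\frac1{\sqrt2}$-strongly monotone. As $\frac1{\sqrt2}-\frac15>\frac12$, property (i) holds.

Finally, $Q\circ h^{-1}=U+E$. So $h(x)\in\mathbb Z^N$ implies $\|Q(x)\|_\infty\ge\frac{c_1}5\sqrt{\log\log N}$. Lemma 3.1(b) now gives (ii), with $C=6/c_1$. □

**REMARK 4.12.** The dependence on $N$ cannot be removed from case (i) of Theorem 4.3 either. Take $r=\frac12$ and $h=I$, with unknowns $x\in\{0,1\}^n$ and $y\in\{-n^5,\dots,n^5\}^{2n}$. Define $\psi$ as above, now with $a=\frac{c_0}3\sqrt{\log\log n}$, and let it act on each coordinate. Put
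$$Q(x,y)=\big(B\psi(n^{-4}y),\;n^{-4}y-G(\bar x)\big).$$
This map is $3$-Lipschitz, and we extend it by Proposition 2.3(a). Suppose that $(x,y)$ solves (3.1) with $\eta>1/a$.

Oddness gives $|G|\le\sqrt n$, so no $y_i$ can be an endpoint of its grid. Testing with $y_i\pm1$ gives $\|n^{-4}y-G(\bar x)\|_\infty<a$. As in the proof of Theorem 4.10, some $j\le n$ then satisfies $\bar x_jQ_j(x,y)\ge a>1/\eta$. This violates the $j$-th inequality at the test point $1-x_j$.
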